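\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\prlheading}[1]{\par\indent\textit{#1}---\ignorespaces}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Interaction Order Sets the Cost of Adaptive Energy Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A fixed list of $M$ few-body energies of a quantum state can be estimated from $O(\log M)$ copies. For polynomially many adaptively chosen Hamiltonians on $n$ qubits, the known lower bound was logarithmic in $n$ and the known upper bound was about $\sqrt n$. We close this gap. The queries are $k$-body Hamiltonians of operator norm at most one, with no geometric restriction. All answers must meet a fixed small tolerance with probability $2/3$, in the worst case over states and analysts. For two-body queries the optimal number of copies is $\Theta(\min\{\sqrt M,\,n^{1/3}\log^{2/3}(2+M/n^{2/3}),\,n\})$ at every query budget. For fixed $k\ge3$ and $M\le2^{\sqrt n}$ it is $\Theta(\min\{\sqrt M,\sqrt n\log(2+M/n)\})$. Thus $n$ adaptive queries cost $\Theta(\log n)$, $\Theta(n^{1/3}\log^{2/3}n)$, and $\Theta(\sqrt n)$ copies for one-, two-, and three-body interactions. The optimal two-body mechanism measures single qubits before the first query and then solves convex programs on matrices of order $O(n)$. The lower bounds allow collective measurements. At sufficiently small fixed tolerance they also survive constant local depolarizing noise, which removes the polynomial cost of adaptivity for single Pauli strings.
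\end{abstract}
\maketitle

\prlheading{Introduction}
Many of the quantities extracted from a quantum simulator are sums of few-body terms. Energies, structure factors, and collective entanglement witnesses all have this form. Random single-qubit measurements estimate such sums without reconstructing the state \cite{HKP20}. When the interaction order and the accuracy relative to the operator norm are fixed, $O(\log(M+1))$ copies suffice for any $M$ sums listed in advance.

Often the list is not known in advance. For example, the coefficients of a two-body witness can be optimized using measured correlations \cite{FR21}. Evaluating that witness on the same data lets the question depend on the fluctuations that determine its answer. This is the subject of adaptive data analysis \cite{Dwork15,Hardt14,SU15,Bassily21}. The question for an experiment is whether adaptivity can be expensive for few-body observables when the system size and the number of queries are polynomially related.

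Huang, Lewis, Huang, and Preskill (HLHP) showed that $M$ adaptive observables, each supported on a constant number of the $n$ qubits, cost $\Theta(\min\{\sqrt M,\log n\})$ copies \cite{HLHP26}. Observables of bounded Frobenius norm cost $O(\log M)$ copies \cite{HLHP26,WL26}. For arbitrary Pauli strings, Wang, Liu, Wang, and Yin (WLWY) raised the HLHP lower bound $\Omega(\min\{\sqrt M,n^{1/3}\})$ to $\Omega(\sqrt{\min\{n,M\}})$ \cite{WLWY26}. Their attack needs strings whose weight grows with the system. Sums of few-body terms fall outside all three classes. For polynomial $M$, their cost was confined only between the logarithmic lower bound and the general upper bound $O(\sqrt n\log(M+n))$ of Chen, O'Donnell, Pelecanos, and Wright \cite{COPW26}.

We determine this cost up to constant factors. Its exponent in $n$ is $0$ for one-body Hamiltonians, $1/3$ for two-body Hamiltonians, and $1/2$ at every higher fixed order, for any polynomial budget $M\ge n$. The starting point is WLWY's reduction of the size of a fingerprinting attack with $d$ users and $L$ rounds from order $dL$ to $d+L$ qubits. Three-body Hamiltonians admit such an additive encoding. Two-body Hamiltonians admit a multiplicative one, and we construct a mechanism showing that no two-body attack of any kind does better.

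\prlheading{Prediction task}
Let $\mathcal H_k(n)$ consist of the real linear combinations $H$ of $n$-qubit Pauli strings of weight at most $k$ that satisfy $\|H\|\le1$. We use the interaction model of Refs.~\cite{HLHP26,WLWY26}. A mechanism holds $N$ copies of an unknown state $\rho$ and may process them by any quantum operations. An analyst, who may know $\rho$, sends the Pauli coefficients of $H_1,\ldots,H_M\in\mathcal H_k(n)$ one query at a time and sees each answer $a_j$ before continuing. Fix a tolerance $0<\varepsilon\le1/20$. We denote by $N_k^*(n,M)$ the least $N$ for which some mechanism guarantees
\begin{equation}
 \Pr\Bigl[\max_{j\le M}|a_j-\Tr(H_j\rho)|\le\varepsilon\Bigr]\ge\frac23
 \label{eq:task}
\end{equation}
for all states and analysts. Implicit constants depend only on $\varepsilon$ and $k$, and $\log$ has base two.

\begin{theorem}\label{thm:two}
For all $n\ge3$ and $M\ge1$,
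\begin{equation}
 N_2^*=\Theta\Bigl(\min\Bigl\{\sqrt M,\;
 n^{1/3}\log^{2/3}\!\Bigl(2+\frac M{n^{2/3}}\Bigr),\;n\Bigr\}\Bigr).
 \label{eq:two}
\end{equation}
The lower bound uses only diagonal states and Ising Hamiltonians. The upper bound is attained by measuring every qubit in a random Pauli basis before the first query.
\end{theorem}

Besides evaluating quadratic forms on its records, this mechanism solves $O(M+n)$ semidefinite programs, log-determinant programs, and eigenvalue problems for matrices of order $3n+1$.

\begin{theorem}\label{thm:three}
Fix $k\ge3$. For all $n\ge3$ and $1\le M\le2^{\sqrt n}$,
\begin{equation}
 N_k^*=\Theta\bigl(\min\{\sqrt M,\;\sqrt n\log(2+M/n)\}\bigr).
 \label{eq:three}
\end{equation}
The lower bound uses only diagonal states and diagonal three-body Hamiltonians.
\end{theorem}

The Pauli coefficients of a one-body query have bounded $\ell_1$ norm, so a table of single-qubit expectations gives $N_1^*=O(\log n)$. With the HLHP lower bound, $N_1^*(n,n)=\Theta(\log n)$. We outline the proofs of both theorems below. The Supplemental Material contains them in full.

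\prlheading{A few-body representation of the attack}
In the WLWY attack, a basis state records a user $i\in[d]$ and a key $\kappa\in\{\pm1\}^L$. A query records a ciphertext $u\in\{\pm1\}^d$ and a round $j$, and must take the value $u_i\kappa_j$ on that basis state. WLWY select $u_i$ with a long parity. We select it with a coupling matrix. Take orthogonal sign vectors $\chi_1,\ldots,\chi_d\in\{\pm1\}^r$, with $d\le r<2d$, and set
\begin{equation}
 J(u)=\frac1{r^2}\sum_{i=1}^du_i\chi_i\chi_i^{\mathsf T}.
 \label{eq:J}
\end{equation}
An Ising coupling $J(u)$ between two $r$-qubit registers has norm one. Its energy is $u_i$ when both registers hold $\chi_i$.

Multiplying this coupling by $Z$ on a qubit holding $\kappa_j$ gives a three-body query. Each round then costs one qubit, and $n=O(d+L)$. With two-body terms we instead store $\kappa_j\chi_i$ in a separate register for each round, which gives $n=O(dL)$.

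\prlheading{Derivation of the lower bounds}
The Steinke--Ullman code defeats $s$ samples using $O(s)$ users and $O(s^2)$ rounds \cite{SU15}. The two encodings therefore allow $s$ of order $\sqrt n$ and $n^{1/3}$, respectively.

To obtain the logarithmic factors, we combine fingerprinting with reconstruction, an idea due to Bun, Ullman, and Vadhan \cite{BUV14} and developed for adaptive analysis by Lyu and Talwar \cite{LT25}. The analyst runs $g$ codes on disjoint groups of users. In each round it asks for all $2^g$ signed averages of the group means. The sign pattern with the largest answer is returned to the codes. Accuracy forces most responses to be consistent, so the mechanism needs $\Omega(s)$ samples from a typical group and $\Omega(gs)$ in total. The attack uses $O(2^gs^2)$ queries. It occupies $O(gs^3)$ qubits at order two and $O(gs+s^2)$ qubits at order three. Maximizing $gs$ gives both lower bounds.

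\prlheading{An optimal two-body mechanism}
There are two standard defenses. A mechanism can take enough copies to estimate every query simultaneously, which for two-body queries requires order $n$ copies. Alternatively, it can predict from a classical hypothesis and consult the data only to detect mistakes \cite{HR10}. Allowing $F$ mistakes costs about $\sqrt F\log M$ copies. The queries $Z_1,\ldots,Z_n$ already force $n$ mistakes on a predictor without data. Neither defense alone gets below $\sqrt n$.

We apply the two defenses to different parts of each query. A Pauli measurement record is a vector $x\in[-1,1]^{3n+1}$, with second-moment matrix $\Sigma=\E xx^{\mathsf T}$. Up to a known shift and a universal factor, Grothendieck's factorization theorem writes every two-body energy as
\begin{equation}
 \Tr(DBD\,\Sigma),\qquad \Tr D^2=1,\quad\|B\|\le1,
 \label{eq:factor}
\end{equation}
where $D$ is diagonal and $B$ is symmetric.

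The mechanism keeps a hypothesis $G$ for $I+\Sigma$. It is the matrix of largest determinant that is compatible with the mistakes found so far. Fix a parameter $h$, let $\Pi$ project onto the eigenvalues of $DGD$ that are at most $1/h$, and split
\begin{equation}
 B=\Pi B\Pi+(B-\Pi B\Pi).
 \label{eq:split}
\end{equation}
The second term has rank $O(h)$. We prove that $O(h+\log^2n)$ records estimate all such terms simultaneously, for all choices of $D$. Adaptive selection cannot affect this part.

The first term is predicted from $G$ and tested on a second set of records. It involves only directions in which $DGD$ is small, so a constant error requires a large relative change in the hypothesis. Each mistake lowers $\ln\det G$ by $\Omega(h)$, out of a total range of $O(n)$. There are therefore $O(n/h)$ mistakes, and for $h\le n$ the copy count is
\begin{equation}
 O\Bigl(h+\log^2n+\sqrt{n/h}\,\log(2+Mh/n)\Bigr).
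 \label{eq:tradeoff}
\end{equation}
Balancing the terms gives the middle branch of Eq.~\eqref{eq:two}.

Several ingredients have earlier uses. Grothendieck's inequality has been applied to private two-way marginals \cite{DNT15} and to bounded quadratic polynomials \cite{AAIKS16}. Christiano used the log-determinant for online pairwise prediction \cite{Christiano14}, improving on Ref.~\cite{HKS12}. Protected and unprotected samples were combined for private query release in Ref.~\cite{BCMNUW20}. The new step is the hypothesis-dependent split \eqref{eq:split}, which uses $h$ samples to divide the number of mistakes by $h$.

\prlheading{Noise and connectivity}
Suppose that every qubit has passed through a depolarizing channel of fixed rate $\nu\in(0,1)$. A Pauli string of weight $w$ then has expectation at most $(1-\nu)^w$ in magnitude. Only strings of bounded weight need to be tabulated, and adaptive Pauli prediction costs $O_\nu(\log n)$ copies. The energies in our attacks shrink by a constant factor. Both theorems therefore remain true for these noisy states whenever $\varepsilon\le(1-\nu)^3/20$.

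Sparse couplings do reduce the cost. If each two-body query couples every qubit to at most $\Delta$ others, then $O(\Delta\log n)$ copies suffice, and $\Omega(\min\{\sqrt M,n^{1/3},\Delta\})$ are necessary. The polynomial penalty is thus a property of highly connected observables.

All of these results concern fixed accuracy and worst-case analysts. We have not determined the dependence on $\varepsilon$, or the cost for $k\ge3$ when $M>2^{\sqrt n}$. Our mechanism for the second branch of Eq.~\eqref{eq:three} takes exponential time. Within this scope, pair interactions already make adaptivity polynomially expensive, and three-body interactions reach the exponent of unrestricted observables.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
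{\large\bfseries Supplemental Material}\par\medskip
{\bfseries Interaction Order Sets the Cost of Adaptive Energy Prediction}
\end{center}

\section{Notation and proof dependencies}
The task is the one in Eq.~\eqref{eq:task}, with $0<\varepsilon\le1/20$ fixed. The analyst is classical, and its private randomness is independent of the mechanism. Answers may be clipped to $[-1,1]$ without increasing their error. We write $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. Basis states are labeled by their $Z$ eigenvalues $\pm1$.

Sections~\ref{sec:code}--\ref{sec:lower} prove the lower bounds. Sections~\ref{sec:records}--\ref{sec:upper} prove the upper bounds, and Sec.~\ref{sec:cons} treats the consequences. Apart from textbook inequalities, we use two published theorems: the Steinke--Ullman code and Grothendieck's factorization. Each is stated where it is needed.

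\section{The interactive fingerprinting code}\label{sec:code}
A coalition of users is fixed independently of the code generator's randomness. In each round the generator produces a column of signs, one for each user. The coalition sees the signs of its members who have not yet been accused and replies with one sign. The generator may then make further accusations. A reply is \emph{inconsistent} if every entry of the full column has the opposite sign.

We use Theorem 2.2 of the arXiv version of Ref.~\cite{SU15}, with error fraction $1/4$ and false-accusation parameter $1/2000$. These are also the parameters chosen in Ref.~\cite{WLWY26}. The theorem gives the following statement.

\medskip\noindent\textbf{Code guarantee.}
\emph{There are a universal integer $s_0\ge1$ and a constant $C_0\ge1$ such that, for each integer $s\ge s_0$, there is a code with $2000s$ users and $L\le C_0s^2$ rounds with the following property. Against any strategy of any coalition of $s$ users, with probability at least $2/3$, more than $L/4$ replies are inconsistent and at most $s$ nonmembers are accused.}
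\medskip

The coalition may be randomized and computationally unbounded.

\section{Few-body encodings}\label{sec:enc}
A \emph{$(d,L)$ encoding} in $\mathcal H_k(n)$ is a family of basis states $\ket{i,\kappa}$ and Hamiltonians $H(u,j)\in\mathcal H_k(n)$ such that
\begin{equation}
 \bra{i,\kappa}H(u,j)\ket{i,\kappa}=u_i\kappa_j
 \qquad\text{for all } i\in[d],\ \kappa\in\{\pm1\}^L,\ u\in\{\pm1\}^d,\ j\in[L].
 \label{s:enc}
\end{equation}
This is the decryption identity of Ref.~\cite{WLWY26}, with a Hamiltonian in place of a parity. Adding idle qubits preserves an encoding.

\begin{lemma}[Encodings]\label{lem:enc}
There is a $(d,L)$ encoding on at most $4dL$ qubits in which every term is a product of exactly two $Z$ operators. There is also one on at most $4d+L$ qubits in which every term is a product of exactly three $Z$ operators.
\end{lemma}
\begin{proof}
Let $r$ be the power of two with $d\le r<2d$. Let $\chi_1,\ldots,\chi_d$ be distinct rows of a Hadamard matrix of order $r$, and define $J(u)$ by Eq.~\eqref{eq:J}. Orthogonality gives $\|J(u)\|=1/r$ and $\chi_i^{\mathsf T}J(u)\chi_i=u_i$. In particular, $|z^{\mathsf T}J(u)z'|\le1$ for all $z,z'\in\{\pm1\}^r$.

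For the first encoding, use registers $0,\ldots,L$ of $r$ qubits each. In $\ket{i,\kappa}$, register $0$ holds $\chi_i$ and register $j\ge1$ holds $\kappa_j\chi_i$. Put
\begin{equation}
 H(u,j)=\sum_{a,b=1}^rJ_{ab}(u)\,Z_{0,a}Z_{j,b}.
 \label{s:H2}
\end{equation}
For the second, let two registers both hold $\chi_i$, and let $L$ further qubits hold $\kappa$. Put
\begin{equation}
 H(u,j)=Z^{\rm key}_j\sum_{a,b=1}^rJ_{ab}(u)\,Z_{0,a}Z_{1,b}.
\end{equation}
Both operators are diagonal with entries of the form $\pm z^{\mathsf T}J(u)z'$, so their norms are at most one. Both satisfy Eq.~\eqref{s:enc}. The qubit counts are $r(L+1)\le4dL$ and $2r+L\le4d+L$.
\end{proof}

\section{Parallel codes and the lower bounds}\label{sec:lower}
For a single group, the simulation in the next proof is that of Refs.~\cite{SU15,WLWY26}.

\begin{lemma}[Parallel attack]\label{lem:parallel}
Let $g\ge1$ and $s\ge s_0$ be integers, let $L$ be the length of the code for coalition size $s$, and put $d=2000gs$. If $\mathcal H_k(n)$ contains a $(d,L)$ encoding and $M\ge2^gL$, then $N_k^*(n,M)>gs/10$. The attack uses only Hamiltonians of the encoding.
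\end{lemma}
\begin{proof}
Consider a mechanism with $N\le gs/10$ copies.

\emph{The attack.} Divide the users into $g$ groups of size $2000s$, and let $\beta(i)$ be the group of user $i$. Draw a uniform key matrix $K\in\{\pm1\}^{d\times L}$ with rows $K_i$, and set
\begin{equation}
 \rho_K=\frac1d\sum_{i=1}^d\ket{i,K_i}\bra{i,K_i}.
\end{equation}
The analyst runs an independent code for each group. In round $j$, let $q_i$ be the code sign of user $i$ if that user is unaccused, and $q_i=1$ otherwise. Let $\mu_\beta$ be the average of $q_i$ over group $\beta$, and put $u_i=q_iK_{ij}$. For each $\xi\in\{\pm1\}^g$, in a fixed order, the analyst submits $H(u^\xi,j)$, where $u_i^\xi=\xi_{\beta(i)}u_i$. By Eq.~\eqref{s:enc},
\begin{equation}
 \Tr[H(u^\xi,j)\rho_K]=\frac1g\sum_{\beta=1}^g\xi_\beta\mu_\beta.
 \label{s:means}
\end{equation}
Let $\xi^*$ be the first pattern with the largest answer. The analyst gives $\xi^*_\beta$ to code $\beta$ as its reply. Any queries left after round $L$ repeat an earlier Hamiltonian.

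The input $\rho_K^{\otimes N}$ can be prepared by drawing $N$ independent uniform users and supplying their basis states. We include this draw in the experiment. Let $S_\beta$ be the set of sampled users in group $\beta$. Call the group \emph{traced} if more than $L/4$ of its replies are inconsistent and at most $2s$ of its users are accused.

\emph{Each group is likely to be traced.} Since $\E|S_\beta|\le N/g$, we have $\Pr[|S_\beta|>s]\le1/10$. Condition on a draw with $|S_\beta|\le s$, and extend $S_\beta$ by a fixed rule to a coalition of $s$ users. This coalition can simulate the experiment against code $\beta$. It draws the keys of all sampled users, runs the other $g-1$ codes itself, and samples the mechanism's answers on the known input basis states.

It remains to generate the ciphertexts. For a sampled user, the coalition knows $q_i$ and $K_{ij}$, and hence $u_i$. For the unsampled users, the signs $K_{ij}$ have not influenced the interaction before round $j$. They are independent and uniform, even given the mechanism's input, the earlier interaction, and the randomness of all generators. The corresponding $u_i$ are therefore fresh uniform signs, and the coalition draws them as such. All $2^g$ queries of the round are determined by $u$ and $j$.

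By induction on $j$, the columns, replies, and accusations of code $\beta$ have the same joint law in the simulation as in the attack. The code guarantee gives
\begin{equation}
 \Pr[\text{group $\beta$ is not traced}]\le\frac1{10}+\frac13=\frac{13}{30}.
 \label{s:traced}
\end{equation}

\emph{Accuracy allows few traced groups.} Suppose all answers are accurate. Comparing $\xi^*$ with a pattern that maximizes Eq.~\eqref{s:means} shows that, in every round,
\begin{equation}
 \sum_\beta\bigl(|\mu_\beta|-\xi^*_\beta\mu_\beta\bigr)\le2\varepsilon g.
 \label{s:loss}
\end{equation}
Each summand is nonnegative. In an inconsistent round of a traced group, $q_i=-\xi^*_\beta$ for all but at most a fraction $1/1000$ of its users. Then $\xi^*_\beta\mu_\beta\le-0.998$, and the summand exceeds $8/5$. Summing Eq.~\eqref{s:loss} over rounds bounds the number of traced groups by
\[
 \frac{2\varepsilon gL}{(8/5)(L/4)}=5\varepsilon g\le\frac g4.
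\]

Accuracy thus requires at least $3g/4$ untraced groups. By Eq.~\eqref{s:traced} and Markov's inequality, its probability is at most $(13/30)/(3/4)=26/45<2/3$. This probability is an average over $K$. Some fixed state $\rho_K$ and its analyst therefore violate Eq.~\eqref{eq:task}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:two} and \ref{thm:three}]
Put $C_1=16000C_0s_0^3$, $n'=n/C_1$, and $M'=M/C_1$. If $\min\{n',M'\}<1$, both claimed rates are bounded by a constant. At least one copy is always needed, because $Z_1Z_2$ and $Z_1Z_2Z_3$ each take both values $\pm1$ on basis states. We may therefore assume $n',M'\ge1$.

Take $s=s_0t$, where $t$ is a positive integer. Lemmas~\ref{lem:enc} and \ref{lem:parallel} give $N_k^*>gt/10$ provided that
\begin{equation}
 2^{g-1}t^2\le M'\qquad\text{and}\qquad
 \begin{cases}gt^3\le n',&k=2,\\ \max\{gt,t^2\}\le n',&k\ge3.\end{cases}
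 \label{s:fit}
\end{equation}

Let $k=2$. If $M'\le (n')^{2/3}$, choose $g=1$ and $t=\lfloor\sqrt{M'}\rfloor$. This gives $\Omega(\sqrt M)$. Otherwise choose
\[
 g=\bigl\lfloor\min\{1+\log[M'/(n')^{2/3}],\,n'\}\bigr\rfloor,
 \qquad t=\bigl\lfloor(n'/g)^{1/3}\bigr\rfloor.
\]
Both integers are positive, and Eq.~\eqref{s:fit} holds. Moreover,
\[
 gt\ge\tfrac12(n')^{1/3}g^{2/3}
 =\Omega\bigl(\min\{n^{1/3}\log^{2/3}(2+M/n^{2/3}),\,n\}\bigr).
\]

Let $k\ge3$. If $M'\le n'$, again choose $g=1$ and $t=\lfloor\sqrt{M'}\rfloor$. Otherwise choose
\[
 g=\bigl\lfloor\min\{1+\log(M'/n'),\sqrt{n'}\}\bigr\rfloor,
 \qquad t=\lfloor\sqrt{n'}\rfloor.
\]
Equation~\eqref{s:fit} holds, and $gt=\Omega(\min\{\sqrt n\log(2+M/n),n\})$. For $M\le2^{\sqrt n}$, the first entry of this minimum is $O(n)$, so the second can be dropped.
\end{proof}

\section{Pauli records and quadratic forms}\label{sec:records}
Measure every qubit of a copy in an independent uniform Pauli basis. For qubit $a$, let $y_a\in\mathbb R^3$ have the outcome $\pm1$ in the measured coordinate and zeros elsewhere. The record $y=(y_1,\ldots,y_n)$ has $6^n$ possible values. For any $y\in\mathbb R^{3n}$, define
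\begin{equation}
 f_H(y)=\Tr\Bigl[H\bigotimes_{a=1}^n\frac{I+3y_a\cdot\vec\sigma}2\Bigr],
\end{equation}
where $\vec\sigma=(X,Y,Z)$. On records, this is the classical-shadow estimator \cite{HKP20}. A string of weight $w$ is measured with probability $3^{-w}$ and is rescaled by $3^w$, so $\E f_H=\Tr(H\rho)$.

Set $p=3n+1$ and $x=(1,y)\in[-1,1]^p$. Let $\cA$ be the set of matrices $DBD$, where $D$ is a positive diagonal $p\times p$ matrix with $\Tr D^2=1$ and $B$ is real symmetric with $\|B\|\le1$. Let $\cA_h$ be the subset admitting such a representation with $\|B\|_F^2\le h$. Then $\cA=\cA_p$. For $x\in[-1,1]^p$ we have $\|Dx\|\le1$, and hence $|x^{\mathsf T}Ax|\le1$ for all $A\in\cA$.

We use Grothendieck's theorem in the following form \cite{Pisier12}. \emph{Suppose a real matrix $W$ satisfies $|x^{\mathsf T}Wx'|\le c$ for all $x,x'\in[-1,1]^p$. Then there are probability vectors $w',w''$ such that}
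\begin{equation}
 |x^{\mathsf T}Wx'|\le1.79\,c\,
 \Bigl(\sum_aw'_ax_a^2\Bigr)^{1/2}\Bigl(\sum_aw''_a(x'_a)^2\Bigr)^{1/2}
 \qquad\text{for all }x,x'\in\mathbb R^p.
 \label{s:groth}
\end{equation}

\begin{lemma}[Reduction]\label{lem:reduce}
If $H\in\mathcal H_k(n)$, then $|f_H|\le11^k$ on $[-1,1]^{3n}$. If $k=2$, there is an $A\in\cA$ with zero diagonal such that
\begin{equation}
 f_H(y)=2^{-n}\Tr H+600\,x^{\mathsf T}Ax,\qquad x=(1,y).
 \label{s:quad}
\end{equation}
\end{lemma}
\begin{proof}
Fix $y\in[-1,1]^{3n}$. The polynomial $\phi(z)=f_H(zy/(3\sqrt3))$ has degree at most $k$. For $|z|\le1$, it is the energy of a product state, so $|\phi(z)|\le1$. Chebyshev's extremal inequality gives
\[
 |f_H(y)|=|\phi(3\sqrt3)|\le T_k(3\sqrt3)\le11^k,
\]
where $T_k$ is the Chebyshev polynomial. For $k=2$, the bound is $T_2(3\sqrt3)=53$.

For $k=2$, write $f_H(y)-2^{-n}\Tr H=x^{\mathsf T}Wx$, where $W$ is symmetric with zero diagonal. This form has magnitude at most $54$ on the face of $[-1,1]^p$ with first coordinate $1$. It is even and is affine in each coordinate, so the same bound holds on the whole cube. Polarization with the vectors $(x\pm x')/2$ gives $|x^{\mathsf T}Wx'|\le108$ on the cube.

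Apply Eq.~\eqref{s:groth}, and put $w_a=(w'_a+w''_a+1/p)/3$ and $D=\operatorname{diag}(\sqrt{w_a})$. Since $w',w''\le3w$, we obtain $\|D^{-1}WD^{-1}\|\le3\cdot1.79\cdot108<600$. Thus $A=W/600$ belongs to $\cA$.
\end{proof}

A suitable $D$ can be computed from the semidefinite constraints $-D^2\preceq A\preceq D^2$, $\Tr D^2=1$, and $D^2\succeq I/(3p)$, which are linear in the diagonal matrix $D^2$.

\section{Uniform estimation of low-rank forms}\label{sec:uniform}
Write $\Sigma=\E xx^{\mathsf T}$. The next lemma uses Maurey's sampling method \cite{Pisier81}. We sample $t$ rows and $t$ columns of a matrix, so that $2t$ indices specify $t^2$ entries. Sampling the entries independently would cost an extra factor of $\log p$ in the number of records.

\begin{lemma}[Uniform estimation]\label{lem:uniform}
Let $x^1,\ldots,x^m$ be independent copies of a random vector in $[-1,1]^p$, and let $\widehat\Sigma=m^{-1}\sum_ix^i(x^i)^{\mathsf T}$. For $h\ge1$ and $t=\lceil\sqrt h\rceil$,
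\begin{equation}
 \E\sup_{A\in\cA_h}\bigl|\Tr[A(\widehat\Sigma-\Sigma)]\bigr|\le\frac{8(t+\ln p)}{\sqrt m}.
 \label{s:uniform}
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta\in\mathbb R^m$ be a standard Gaussian vector, and let $v_A\in\mathbb R^m$ have coordinates $(x^i)^{\mathsf T}Ax^i$. Gaussian symmetrization \cite{LT91} bounds the left side of Eq.~\eqref{s:uniform} by
\begin{equation}
 \frac{\sqrt{2\pi}}m\,\E\sup_{A\in\cA_h}|\langle\zeta,v_A\rangle|.
 \label{s:symm}
\end{equation}
Condition on the samples, and fix $A=DBD\in\cA_h$. Put $w_a=D_{aa}^2$. Draw indices $a_1,\ldots,a_t,b_1,\ldots,b_t$ independently from $w$, and define
\begin{equation}
 U(x)=\frac1{t^2}\sum_{l,l'=1}^tU_{ll'}(x),\qquad
 U_{ll'}(x)=\frac{B_{a_lb_{l'}}}{\sqrt{w_{a_l}w_{b_{l'}}}}\,x_{a_l}x_{b_{l'}}.
\end{equation}
For fixed $x\in[-1,1]^p$, every $U_{ll'}(x)$ has mean $x^{\mathsf T}Ax$. Consider the expected product of two terms of this $t\times t$ grid.
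\begin{itemize}
\item If they lie in different rows and different columns, it is $(x^{\mathsf T}Ax)^2\le1$.
\item If they are distinct but share a row or a column, it is $\sum_ax_a^2(BDx)_a^2\le\|BDx\|^2\le1$.
\item If they are the same term, it is $\sum_{a,b}B_{ab}^2x_a^2x_b^2\le h\le t^2$.
\end{itemize}
There are $t^2$ pairs of the last kind and fewer than $t^4$ other pairs. Hence $\E U(x)^2\le2$. The random vector $\widetilde v=(U(x^i))_{i\le m}$ therefore satisfies $\E\widetilde v=v_A$ and $\E\|\widetilde v\|\le\sqrt{2m}$.

This vector lies in the span of the $t^2$ vectors $(x^i_{a_l}x^i_{b_{l'}})_{i\le m}$. As the indices vary, these spans form a family $\mathcal V$ of at most $p^{2t}$ subspaces, and the family does not depend on $A$. Let $P_V$ denote orthogonal projection onto $V$. Averaging over the indices gives
\begin{equation}
 \sup_{A\in\cA_h}|\langle\zeta,v_A\rangle|\le\sqrt{2m}\,\max_{V\in\mathcal V}\|P_V\zeta\|.
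\end{equation}
Each $\|P_V\zeta\|$ is a $1$-Lipschitz function of $\zeta$ with mean at most $t$. By Gaussian concentration, the expected maximum is at most
\[
 t+\sqrt{2\ln p^{2t}}\le2t+\ln p.
\]
Substitution in Eq.~\eqref{s:symm} gives the bound $2\sqrt\pi(2t+\ln p)/\sqrt m$, which implies Eq.~\eqref{s:uniform}.
\end{proof}

\section{The spectral split and determinant decrease}\label{sec:det}
Define the compact convex set
\begin{equation}
 \cC_0=\{G\in\mathbb R^{p\times p}:\ G=G^{\mathsf T},\ G\succeq I,\ G_{aa}\le2\text{ for all }a\}.
\end{equation}
It contains $G_*=I+\Sigma$. Hadamard's inequality gives $0\le\ln\det G\le p\ln2$ on $\cC_0$.

Given $G\in\cC_0$, $A=DBD\in\cA$, and $h\ge1$, let $\Pi$ be the spectral projector of $DGD$ for eigenvalues at most $1/h$. Set
\begin{equation}
 A'=D\Pi B\Pi D,\qquad A''=A-A'.
 \label{s:split}
\end{equation}

\begin{lemma}[Split]\label{lem:split}
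We have $A'\in\cA$ and $A''/2\in\cA_h$. Suppose also that $G$ maximizes $\ln\det$ on a convex set $\cC\subseteq\cC_0$. If $G'\in\cC$ satisfies $|\Tr[A'(G'-G)]|\ge\gamma$ for some $0<\gamma\le1$, then
\begin{equation}
 \ln\det G'\le\ln\det G-\gamma^2h/8.
 \label{s:drop}
\end{equation}
\end{lemma}
\begin{proof}
Since $\|\Pi B\Pi\|\le1$, we have $A'\in\cA$. The bound $\Tr(DGD)\le2$ shows that $I-\Pi$ has rank at most $2h$. The two terms in
\[
 B-\Pi B\Pi=(I-\Pi)B+\Pi B(I-\Pi)
\]
are orthogonal in the Frobenius inner product, and each has squared Frobenius norm at most $2h$. Thus $\|B-\Pi B\Pi\|_F^2\le4h$. Also $\|B-\Pi B\Pi\|\le2$, so $A''/2\in\cA_h$.

Put $R=\Pi DG^{1/2}$. Since $RR^{\mathsf T}=\Pi(DGD)\Pi$, we have $\|R\|^2\le1/h$ and $\|R\|_F^2\le2$. Let $\xi$ be the sign of $\Tr[A'(G'-G)]$, and define
\[
 T=\frac{\gamma h}4\,\xi\,G^{1/2}A'G^{1/2}=\frac{\gamma h}4\,\xi\,R^{\mathsf T}BR,
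 \qquad S=G^{-1/2}G'G^{-1/2}.
\]
Using $\|R^{\mathsf T}BR\|_F\le\|R\|\,\|R\|_F$, we find
\begin{equation}
 \|T\|\le\frac14,\qquad \|T\|_F^2\le\frac{\gamma^2h}8,\qquad
 \Tr[T(S-I)]\ge\frac{\gamma^2h}4.
 \label{s:T}
\end{equation}
The derivative of $\ln\det$ at $G$ toward $G'$ is nonpositive, because $G$ is a maximizer. This says that $\Tr(S-I)\le0$.

Apply $\ln\det X\le\Tr(X-I)$ to the positive matrix $X=(I-T)^{1/2}S(I-T)^{1/2}$. After rearranging,
\begin{equation}
 \ln\det S\le\Tr(S-I)-\Tr[T(S-I)]-\Tr[T+\ln(I-T)].
\end{equation}
For $|z|\le1/4$ we have $-z-\ln(1-z)\le z^2$. The last term, including its sign, is therefore at most $\|T\|_F^2$. Equation~\eqref{s:T} now gives $\ln\det S\le-\gamma^2h/8$, which is Eq.~\eqref{s:drop}.
\end{proof}

\section{Reusable threshold tests}\label{sec:tests}
We need a sparse-vector procedure \cite{DNRRV09,HR10} whose logarithmic factor depends on the ratio of tests to flags. The proof below combines bounded noise \cite{Dagan22}, a square-root-probability calculation related to the energy estimates of Ref.~\cite{COPW26}, and the monitor argument of Ref.~\cite{Bassily21}.

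A \emph{test} is a pair $(f,v)$, where $f$ maps records to $[-1,1]$ and $v\in\mathbb R$. Its verdict is either \emph{flag} or \emph{pass}. Given $0<\gamma\le1$, call a flag correct if $\E f-v>\gamma$, and call a pass correct if $\E f-v<4\gamma$. Here $\E f$ is the mean on a fresh record.

\begin{lemma}[Tests]\label{lem:tests}
Let $1\le F\le Q$ be integers. There is a procedure using
\begin{equation}
 m=O\bigl(\gamma^{-2}\sqrt F\log(2+Q/F)\bigr)
\end{equation}
independent records that answers adaptive tests until it has answered $Q$ tests or issued $F$ flags. All its verdicts are correct with probability at least $5/6$. The tests may depend on the record distribution, on earlier verdicts, and on randomness independent of the procedure.
\end{lemma}
\begin{proof}
Put $\delta=\sqrt{F/Q}$ and $\lambda=\gamma^{-1}\operatorname{arsinh}[\pi/(2\delta)]$. Define the Lipschitz function
\begin{equation}
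 \vartheta(z)=\begin{cases}0,&z\le2\gamma,\\
 \delta\sinh[\lambda(z-2\gamma)],&2\gamma\le z\le3\gamma,\\
 \pi/2,&z\ge3\gamma.\end{cases}
\end{equation}
Away from its two corners,
\begin{equation}
 (\vartheta')^2\le\lambda^2(\delta^2+\vartheta^2)\le\lambda^2(\delta^2+3\sin^2\vartheta).
 \label{s:slope}
\end{equation}
Let $\widehat f$ be the empirical mean. The procedure flags $(f,v)$ with probability $\sin^2\vartheta(\widehat f-v)$, using fresh randomness.

\emph{Stability.} Fix the questioner's randomness. Its strategy becomes a finite binary tree with a test at each internal node. Take two samples that differ in one record, and interpolate linearly between their empirical distributions over a unit interval. A dot denotes differentiation along this interval. Each empirical mean changes at rate at most $2/m$.

Let $\psi$ be the unit vector of square roots of the leaf probabilities. At the root, $\psi=(\sin\vartheta\,\psi_1,\cos\vartheta\,\psi_0)$, where $\psi_1$ and $\psi_0$ are the unit vectors of the two subtrees. A real unit vector is orthogonal to its derivative, so almost everywhere
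\[
 \|\dot\psi\|^2=\dot\vartheta^2+\sin^2\!\vartheta\,\|\dot\psi_1\|^2+\cos^2\!\vartheta\,\|\dot\psi_0\|^2.
\]
By induction, $\|\dot\psi\|^2$ is the expected sum of $\dot\vartheta^2$ along the random path. That path has at most $Q$ tests. The expected sum of $\sin^2\vartheta$ along it is the expected number of flags, which is at most $F$. Equation~\eqref{s:slope} yields
\[
 \|\dot\psi\|^2\le\frac{4\lambda^2}{m^2}(Q\delta^2+3F)=\frac{16\lambda^2F}{m^2}.
\]
Total variation distance is at most the Euclidean distance between square-root vectors. Changing one record therefore changes the law of the leaf by at most $\tau=4\lambda\sqrt F/m$ in total variation.

\emph{Correctness.} Assign a function $f^*$ to each leaf. If its first incorrect verdict is a flag on $(f,v)$, set $f^*=f$. If it is a pass, set $f^*=-f$. If all verdicts are correct, set $f^*=0$. This assignment does not depend on the sample.

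A flag can occur only when $\widehat f-v>2\gamma$, and a pass only when $\widehat f-v<3\gamma$. Hence, whenever a verdict is incorrect, the empirical mean of $f^*$ exceeds its population mean by at least $\gamma$. Writing $y^1,\ldots,y^m$ for the sample and $y$ for a fresh record, we obtain
\begin{equation}
 \gamma\Pr[\text{some verdict is incorrect}]\le\frac1m\sum_{i=1}^m\E\bigl[f^*(y^i)-f^*(y)\bigr].
\end{equation}
Run the procedure with $y$ in place of $y^i$. By exchangeability, the expectation of the resulting function at $y^i$ equals $\E f^*(y)$. By stability, it differs from $\E f^*(y^i)$ by at most $2\tau$. The failure probability is thus at most $2\tau/\gamma$. This is at most $1/6$ when $m\ge48\lambda\sqrt F/\gamma$. Finally, $\lambda=O(\gamma^{-1}\log(2+Q/F))$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}
Every mechanism below first converts all its copies into Pauli records. If a test budget is exhausted or a hypothesis set becomes empty, it answers zero from then on. We show in each case that this does not happen when the verdicts are correct.

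\subsection{The cube-root branch for two-body queries}
Let $\gamma=\varepsilon/3000$ and $1\le h\le n$. By Lemma~\ref{lem:reduce}, it suffices to estimate $\Tr(A\Sigma)$ within $5\gamma$ for $M$ adaptive matrices $A\in\cA$.

Use a first set of records to form $\widehat\Sigma$. Lemma~\ref{lem:uniform} and Markov's inequality show that $O(h+\log^2n)$ records give
\begin{equation}
 \sup_{A\in\cA_h}\bigl|\Tr[A(\widehat\Sigma-\Sigma)]\bigr|\le\gamma/2
 \label{s:good}
\end{equation}
with probability at least $5/6$. Give a second, independent set to the procedure of Lemma~\ref{lem:tests}, with
\begin{equation}
 F=\Bigl\lfloor\frac{6p}{\gamma^2h}\Bigr\rfloor+1,\qquad Q=2(M+F).
\end{equation}
Start with $\cC=\cC_0$. On a query $A=DBD$, proceed as follows.
\begin{enumerate}
\item Let $G$ maximize $\ln\det$ on $\cC$, and form $A'$ and $A''$ by Eq.~\eqref{s:split}. Put $f(y)=x^{\mathsf T}A'x$ and $v=\Tr[A'(G-I)]$.
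\item Submit the tests $(\xi f,\xi v)$ for $\xi=1$ and then $\xi=-1$. At the first flag, replace $\cC$ by
\[
 \{G'\in\cC:\ \xi\Tr[A'(G'-G)]\ge\gamma\}
\]
and return to step 1 with the same query.
\item If both tests pass, answer $v+\Tr(A''\widehat\Sigma)$.
\end{enumerate}

The tests depend on the second set of records only through earlier verdicts, so Lemma~\ref{lem:tests} applies. With probability at least $2/3$, all verdicts are correct and Eq.~\eqref{s:good} holds. Assume this event.

Since $\E f-v=\Tr[A'(G_*-G)]$, a correct flag never removes $G_*$ from $\cC$. By Lemma~\ref{lem:split}, each flag lowers $\max_{\cC}\ln\det$ by at least $\gamma^2h/8$. This maximum stays in $[0,p\ln2]$, so the number of flags is at most $8p\ln2/(\gamma^2h)<F$. Each execution of step 2 uses at most two tests and ends in a flag or an answer. Neither budget is exhausted.

When both tests pass, $|v-\Tr(A'\Sigma)|<4\gamma$. Since $A''/2\in\cA_h$, Eq.~\eqref{s:good} bounds the error of $\Tr(A''\widehat\Sigma)$ by $\gamma$. Every answer is therefore accurate to $5\gamma$. As $F=\Theta(n/h)$, the total number of copies is given by Eq.~\eqref{eq:tradeoff}.

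Let $\ell=\log(2+M/n^{2/3})$. If $\ell\le n$, choose $h=n^{1/3}\ell^{2/3}\le n$. Then $\log^2n=O(h)$, and
\[
 \log(2+Mh/n)=\log\bigl(2+\ell^{2/3}M/n^{2/3}\bigr)=O(\ell),\qquad \sqrt{n/h}\,\ell=h.
\]
The copy count is $O(n^{1/3}\ell^{2/3})$. The mechanism solves one semidefinite program per query, at most $F$ log-determinant programs, and at most $M+F$ eigenvalue problems.

\subsection{The linear branch for two-body queries}
Apply Lemma~\ref{lem:uniform} with $h=p$. Since $\cA_p=\cA$, one matrix $\widehat\Sigma$ built from $O(n)$ records answers all two-body queries accurately with probability at least $5/6$. This gives $N_2^*=O(n)$ and also covers the case $\ell>n$ left above.

\subsection{The dimension-independent branch}
For any fixed $k$, put $f=f_H/11^k$ and $\gamma=\varepsilon/(4\cdot11^k)$. Test $(f,v)$ at $v=-1,-1+\gamma,\ldots$ until the first pass, and answer $11^kv$. With correct verdicts, a pass occurs within $3/\gamma$ tests, and at that point $v\le\E f<v+4\gamma$. Lemma~\ref{lem:tests} with $F=Q=\lceil3M/\gamma\rceil+1$ gives $N_k^*=O(\sqrt M)$. Choosing the cheapest of these three mechanisms in advance completes the proof of Theorem~\ref{thm:two}.

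\subsection{The square-root branch at higher order}
This branch uses the multiplicative-weights mechanism \cite{HR10} with the tests of Lemma~\ref{lem:tests}. Keep $f$ and $\gamma$ from the preceding subsection. Maintain a distribution $\omega$ on the $6^n$ records, initially uniform. Submit $(\xi f,\xi\E_\omega f)$ for $\xi=\pm1$. If both tests pass, answer $11^k\E_\omega f$. On a flag, multiply $\omega$ by $e^{\gamma\xi f}$, normalize, and repeat.

Consider the relative entropy of the true record distribution with respect to $\omega$, in nats. It is initially at most $n\ln6$. By Hoeffding's lemma, a correct flag changes it by
\[
 -\gamma\xi\E f+\ln\E_\omega e^{\gamma\xi f}
 \le-\gamma\xi(\E f-\E_\omega f)+\gamma^2/2\le-\gamma^2/2.
\]
The budgets $F=\lfloor2n\ln6/\gamma^2\rfloor+1$ and $Q=2(M+F)$ therefore suffice. Two correct passes give error below $4\gamma\cdot11^k=\varepsilon$. Hence $N_k^*=O(\sqrt n\log(2+M/n))$, which completes the proof of Theorem~\ref{thm:three}.

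\section{Consequences for noise, connectivity, and encoding size}\label{sec:cons}
Let $\mathcal D_\nu$ be the single-qubit channel that replaces its input by $I/2$ with probability $\nu$.

\begin{proposition}[Noise]
Fix $0<\nu<1$ and $0<\varepsilon\le(1-\nu)^3/20$. If the input is promised to have the form $\mathcal D_\nu^{\otimes n}(\rho)$, the rates in Theorems~\ref{thm:two} and \ref{thm:three} are unchanged. Under the same promise, any number of adaptive Pauli strings can be answered with $O_\nu(\log n)$ copies.
\end{proposition}
\begin{proof}
The upper bounds hold for all states. In each lower bound, all terms of all queries have the same weight $w\in\{2,3\}$, so the noise multiplies every mean by $(1-\nu)^w$. Given a mechanism for noisy inputs, apply the noise to noiseless copies and divide its answers by $(1-\nu)^w$. This answers the attack within $1/20$, so Sec.~\ref{sec:lower} applies.

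For Pauli strings of weight above $w_0=\lceil\nu^{-1}\ln(1/\varepsilon)\rceil$, the answer zero is accurate. There are at most $(3n+1)^{w_0}$ other strings, and their estimators $f_P$ are bounded by $3^{w_0}$ on records. Hoeffding's inequality and a union bound tabulate all of them from $O_\nu(\log n)$ records.
\end{proof}

The upper bound in the next statement rests on a coefficient inequality of the kind proved in Ref.~\cite{HM17}.

\begin{proposition}[Connectivity]
Restrict the queries to Hamiltonians in $\mathcal H_2(n)$ that couple each qubit to at most $\Delta\ge1$ others. The interaction graph may change between queries. The copy complexity is $O(\Delta\log n)$ and $\Omega(\min\{\sqrt M,n^{1/3},\Delta\})$.
\end{proposition}
\begin{proof}
For $A=DBD\in\cA$, the Cauchy--Schwarz inequality bounds the sum of the Euclidean row norms:
\[
 \sum_a\|A_{a,*}\|=\sum_aD_{aa}\|(BD)_{a,*}\|\le\|BD\|_F\le1.
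\]
For the matrix in Eq.~\eqref{s:quad}, every row except the first has at most $3\Delta+1$ nonzero entries. Symmetry and the zero diagonal then give $\sum_{a,b}|A_{ab}|\le2\sqrt{3\Delta+1}$. It is enough to estimate all entries of $\Sigma$ within $\varepsilon/(1200\sqrt{3\Delta+1})$, which takes $O(\Delta\log n)$ records.

For the lower bound, use Eq.~\eqref{s:fit} with $g=1$ and $t=\lfloor\min\{\sqrt{M'},(n')^{1/3},\Delta/C_1\}\rfloor$. If $t=0$, the claimed rate is bounded and one copy is necessary. Otherwise the Hamiltonians \eqref{s:H2} couple each qubit to at most $r<4000s_0t\le\Delta$ others, and Lemma~\ref{lem:parallel} applies.
\end{proof}

Finally, Theorem~\ref{thm:two} rules out a two-body version of the additive WLWY encoding.

\begin{proposition}[Encoding size]
Let $s\ge s_0$ and $d=2000s$, and let $L$ be the corresponding code length. Every $(d,L)$ encoding in $\mathcal H_2(n)$ with $n\ge3$ has $n=\Omega(dL)$.
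\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:parallel} with $g=1$ and $M=2L\le2C_0s^2$, and compare with Theorem~\ref{thm:two}. For $z=s/n^{1/3}$, this gives $z=O(\log^{2/3}(2+2C_0z^2))$. Hence $z=O(1)$, and $n=\Omega(s^3)=\Omega(dL)$.
\end{proof}

\end{document}
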